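\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,tcolorbox,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\bits}{\{\pm1\}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\bl}{\boldsymbol{\ell}}
\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\Inf}{Inf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\err}{err}

\title{Succinct and precise explanations via an extremal argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blanc, Lange, and Tan showed that most predictions of a blackbox model $f$ can be
efficiently explained by a set of features whose size is polynomial in the average
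certificate complexity of $f$. Their proof rests on Smyth's theorem and on a
structural theorem about noise stabilizing decision trees.

We give a short, self-contained proof, which also yields smaller explanations. Its
main step is to consider the function that best trades off distance to $f$ against
certificate complexity, and to compare this function with its own restrictions.
This shows in a few lines that $f$ is nearly constant or has an influential feature.
The only results we quote are Markov's and Hoeffding's inequalities.
\end{abstract}

\section{Introduction}

Someone who receives a prediction from an opaque model will often want to know which
parts of the input were responsible for it. One answer, proposed by Ribeiro, Singh,
and Guestrin~\cite{RSG18}, is a short list of features whose values leave little doubt
about the prediction. Such a list is called a {\sl certificate}.

\begin{definition}[Certificates and their complexity]
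Let $f:\bits^d\to\bits$ and $x\in\bits^d$. A set $S\subseteq[d]$ is an
{\sl $\eps$-error certificate} for $x$ if
\[
  \err_f(x,S):=\Pr_{\by\sim\bits^d}\big[f(\by)\ne f(x)\mid \by_S=x_S\big]\le\eps .
\]
Write $\cC(f,x)$ for the least size of a $0$-error certificate for $x$. The
{\sl average certificate complexity} of $f$ is $\cC(f):=\E_{\bx\sim\bits^d}[\cC(f,\bx)]$.
\end{definition}

\paragraph{Our main result.}
Blanc, Lange, and Tan~\cite[Theorem 1]{BLT21} proved that an $\eps$-error certificate
of size $\mathrm{poly}(\cC(f),1/\eps,1/\delta)$ for a uniform instance can be found, with
probability $1-\delta$, in time $\mathrm{poly}(d,\cC(f),1/\eps,1/\delta)$. We give a
simpler proof of their theorem, in the following slightly stronger form.

\begin{theorem}\label{thm:main}
There is a randomized algorithm $\mathscr{A}$ that takes an instance $x$, parameters
$\eps,\delta\in(0,1)$, and query access to an arbitrary $f:\bits^d\to\bits$, and always
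halts within $\mathrm{poly}(d,1/\eps,\log(1/\delta))$ time and queries.

With probability at least $1-\delta$ over a uniform $\bx\sim\bits^d$ and the coins of
$\mathscr{A}$, the output $\mathscr{A}(\bx)$ is an $\eps$-error certificate for $\bx$ of
size $O\big(\cC(f)^3/(\eps^2\delta^3)\big)$.
\end{theorem}

The algorithm does not need to be told $\cC(f)$.

\subsection{Prior work on certificates and influential features}

\paragraph{The original proof.}
The argument of~\cite{BLT21} composes two substantial results. Smyth's
theorem~\cite{Smy02}, which depends on the dual BKR inequality~\cite{KSS11}, shows that
$f$ is close to a shallow decision tree. A structural theorem of~\cite{BLT20a} then shows
that a tree grown greedily according to noise stability is also close to $f$. Together
these give certificates of size $O(\cC(f)^6/(\eps\delta)^{30})$.

\paragraph{Splitting on influential features.}
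A plainer greedy rule is to fix the most influential feature and recurse. This rule and
its analysis by a potential function are standard~\cite{AA14,BLT20b,HMP26}, and
\cite[Section 5]{BKLST22} applies them to functions of small {\sl worst-case} certificate
complexity. We use them too. The difficulty is to show that an influential feature
exists. The inequality of O'Donnell, Saks, Schramm, and Servedio~\cite{OSSS05} provides
one once $f$ is known to be close to a shallow tree. On that route one must both prove the
OSSS inequality and construct the tree, by Smyth's theorem or by querying features that
certificates use often (compare~\cite{BLS26}).

\paragraph{The certificate-influence inequality.}
Turturean's recent proof of the Aaronson--Ambainis conjecture~\cite{Tur26} bounds the
maximum influence from below directly in terms of average certificate sizes;
see~\cite[Lemma 2.5]{BDST26}. This is the result closest to ours, and the statement of
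our Lemma~\ref{lem:key} follows from it by Cauchy--Schwarz. Its proof goes through a
routing lemma for pairs of points in the cube. That lemma is established using
determinants in~\cite{BDST26}, and by a parity count of assignments in the short treatment
of Huffstutler, Miloschewsky, and Podder~\cite[Lemma 4]{HMP26}. Those arguments also cover
{\sl fractional} certificates, which Theorem~\ref{thm:main} does not require.

\subsection{Our approach and techniques}

Our contribution is a proof of Lemma~\ref{lem:key} that needs no auxiliary decision tree,
no OSSS inequality, and no routing lemma. It is the second of three steps.

\begin{itemize}
\item[$\circ$] {\sl Weights of features.} The weight of a feature is the fraction of
instances whose certificate contains it. Fixing a heavy feature lowers the certificate
complexity, and a function with no heavy feature is nearly constant. These observations are
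known. The second comes from the classical fact that certificates for opposite labels
intersect~\cite{BI87,Tar89}, and such weights appear in~\cite{KSS11,BLS26}.

\item[$\circ$] {\sl An extremal choice.} A feature can be heavy and yet have little
influence. We therefore pass from $f$ to a function $g$ minimizing
$\dist(f,g)+\lambda\,\cC(g)$. Every feature that is heavy for $g$ is influential for $f$,
since otherwise fixing it would improve $g$. Trading influence for complexity in this way is
akin to Jain and Zhang's elimination of queries from a decision tree~\cite{JZ11}, and the
objective resembles that of cost-complexity pruning~\cite{BFOS84}. A different extremal
condition on restrictions is used in~\cite[Section 3.1]{BLS26}.

\item[$\circ$] {\sl The greedy algorithm.} We add influential features until the
certificate is precise. The same quantity $\cC$ serves as the potential that bounds the
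number of steps.
\end{itemize}

\subsection{Preliminaries}

\paragraph{Notation.}
The random variables $\bx,\by\in\bits^d$ and $\bb\in\bits$ are always uniform and
independent. A {\sl restriction} $\alpha$ assigns values to some of the features, and
$|\alpha|$ is their number. Examples are `$i=b$' and $x_S$. We let $f_\alpha(y)$ be the value
of $f$ on $y$ overwritten by $\alpha$. Thus $f_\alpha$ is again a function on all of
$\bits^d$, and $\err_f(x,S)=\Pr[f_{x_S}(\by)\ne f(x)]$. A node of a decision tree is
identified with the restriction along the path leading to it.

\paragraph{Distance, variation, and influence.}
For $f,g:\bits^d\to\bits$ and $i\in[d]$, let
\[
  \dist(f,g):=\Pr[f(\by)\ne g(\by)],\quad
  V(f):=\Pr[f(\bx)\ne f(\by)],\quad
  \Inf_i(f):=\Pr[f(\by)\ne f_{i=\bb}(\by)].
\]
Features fixed by $\alpha$ have influence $0$ on $f_\alpha$.

\section{Certificates and the weights of features}

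\begin{definition}[Weight]
For every $g:\bits^d\to\bits$ and every instance $x$, fix a smallest $0$-error certificate
$C_g(x)$. The {\sl weight} of feature $i$ is $w_i(g):=\Pr[i\in C_g(\bx)]$. Note that
$\sum_i w_i(g)=\cC(g)$.
\end{definition}

\begin{lemma}[Basic properties of weights]\label{lem:weights}
For every $g:\bits^d\to\bits$ and $i\in[d]$,
\[
  \textup{(a)}\ \ \Inf_i(g)\le w_i(g),\qquad
  \textup{(b)}\ \ V(g)\le\sum_{j} w_j(g)^2,\qquad
  \textup{(c)}\ \ \E[\cC(g_{i=\bb})]\le \cC(g)-w_i(g).
\]
\end{lemma}

\begin{proof}
(a) If changing $x_i$ changes $g(x)$, then $i\in C_g(x)$.

(b) If $C_g(x)$ and $C_g(y)$ are disjoint, then some point agrees with $x$ on the first set
and with $y$ on the second, so $g(x)=g(y)$. Hence
$V(g)\le\sum_j\Pr[j\in C_g(\bx)\cap C_g(\by)]=\sum_j w_j(g)^2$.

(c) When $x_i=b$, the set $C_g(x)\setminus\{i\}$ is a $0$-error certificate for $g_{i=b}$
at $x$. Since $g_{i=b}$ ignores feature $i$, the number $\cC(g_{i=b},x)$ does not depend on
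$x_i$. Therefore $\cC(g_{i=b})\le\E\big[\,|C_g(\bx)\setminus\{i\}|\;\big|\;\bx_i=b\big]$.
Now average over $b$.
\end{proof}

\section{Certificate complexity, influence, and an extremal function}

\begin{lemma}[Small influences $\Rightarrow$ small variation]\label{lem:key}
Let $f:\bits^d\to\bits$ and $\lambda>0$. If $\Inf_i(f)\le\lambda^2$ for all $i$, then
$V(f)\le 2\lambda\,\cC(f)$.
\end{lemma}

\begin{proof}
Among the finitely many functions $g:\bits^d\to\bits$, choose one that minimizes
\[
  \Phi(g):=\dist(f,g)+\lambda\,\cC(g).
\]
For each $i$, the triangle inequality gives
\[
  \E[\dist(f,g_{i=\bb})]\le\E[\dist(f,f_{i=\bb})]+\E[\dist(f_{i=\bb},g_{i=\bb})]
  =\Inf_i(f)+\dist(f,g).
\]
By minimality and Lemma~\ref{lem:weights}(c), it follows that
\[
  \Phi(g)\le\E[\Phi(g_{i=\bb})]\le\Phi(g)+\lambda^2-\lambda\,w_i(g).
\]
So $w_i(g)\le\lambda$ for all $i$, and Lemma~\ref{lem:weights}(b) gives
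$V(g)\le\lambda\,\cC(g)$. Finally, $f(\bx)\ne f(\by)$ requires that $g(\bx)\ne g(\by)$ or
that $f$ and $g$ differ at $\bx$ or at $\by$. Hence
\[
  V(f)\le 2\dist(f,g)+\lambda\,\cC(g)\le 2\Phi(g)\le 2\Phi(f)=2\lambda\,\cC(f).\qedhere
\]
\end{proof}

\section{A greedy algorithm and its guarantees}

\subsection{Decision trees that split on influential features}

\begin{lemma}[Influential splits $\Rightarrow$ succinct and precise paths]\label{lem:tree}
Let $f:\bits^d\to\bits$ and $\lambda>0$. Suppose that $T$ is a decision tree in which:
\begin{enumerate}
\item every internal node $\alpha$ queries a feature $i$ with $\Inf_i(f_\alpha)\ge\lambda^2/2$;
\item every leaf $\ell$ has $\Inf_i(f_\ell)\le\lambda^2$ for all $i$.
\end{enumerate}
Let $P(x)$ be the set of features that $T$ queries on $x$. Then
\[
  \E\big[|P(\bx)|\big]\le 2\,\cC(f)/\lambda^2
  \qquad\text{and}\qquad
  \E\big[\err_f(\bx,P(\bx))\big]\le 2\lambda\,\cC(f).
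\]
\end{lemma}

\begin{proof}
Give each node $\alpha$ the potential $\cC(f_\alpha)+\frac{\lambda^2}{2}|\alpha|$. By
Lemma~\ref{lem:weights}(a) and (c), the potential of an internal node is at least the
average potential of its children. So the leaf $\bl$ reached by $\bx$ satisfies
\[
  \E[\cC(f_{\bl})]+\tfrac{\lambda^2}{2}\E\big[|P(\bx)|\big]\le\cC(f),
\]
which gives the first bound. Conditioned on $\bl$, the instance $\bx$ is uniform among those
consistent with $\bl$. Applying Lemma~\ref{lem:key} at each leaf, we get
\[
  \E\big[\err_f(\bx,P(\bx))\big]=\E[V(f_{\bl})]\le2\lambda\E[\cC(f_{\bl})]\le 2\lambda\,\cC(f).
  \qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

It remains to replace exact probabilities by estimates. Figure~\ref{fig:alg} gives the
algorithm.

\begin{figure}[h]
\begin{tcolorbox}[colback=white,arc=1mm,boxrule=0.25mm]
$\mathscr{A}(f,x,\eps,\delta)$:
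\begin{enumerate}
\item Set $\eta:=\eps/(4d)$ and
$m:=\big\lceil\ln\big(6(d+2)3^d/\delta\big)/(2\eta^2)\big\rceil$. Draw $m$ independent
copies of $(\by,\bb)$. Below, the probabilities
\[
  \err_f(x,S)=\Pr[f_{x_S}(\by)\ne f(x)],\qquad
  \Inf_i(f_\alpha)=\Pr[f_\alpha(\by)\ne (f_\alpha)_{i=\bb}(\by)]
\]
are always estimated by their frequencies in this one sample.
\item Set $S\leftarrow\varnothing$.
\item While the estimate of $\err_f(x,S)$ exceeds $3\eps/4$, add to $S$ the feature
$i\notin S$ with the largest estimate of $\Inf_i(f_{x_S})$, breaking ties by index.
\item Output $S$.
\end{enumerate}
\end{tcolorbox}
\caption{Building a certificate from influential features.}
\label{fig:alg}
\end{figure}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\sl Efficiency.} The estimated error of $S=[d]$ is $0$, so there are at most $d$
iterations. The algorithm therefore makes $O(d^2m)$ queries and runs in time
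$\mathrm{poly}(d,m)$, where $m=O(d^2(d+\log(1/\delta))/\eps^2)$.

\smallskip
{\sl Precision.} Over all instances, there are at most $(d+2)3^d$ probabilities that the
algorithm might estimate: for each of the $3^d$ restrictions, there are $d$ influences and
one error for each value of the label $f(x)$. Call the sample {\sl good} if all of these
estimates are within $\eta$ of the truth. By Hoeffding's inequality each one fails with
probability at most $2e^{-2m\eta^2}$, so the sample is good with probability at least
$1-\delta/3$. Fix a good sample. Then for every $x$, the output has error at most
$3\eps/4+\eta\le\eps$.

\smallskip
{\sl Succinctness.} If $f$ is constant, the output is empty. Otherwise $\cC(f)\ge1$, and we set
\[
  \lambda:=\frac{\eps\delta}{12\,\cC(f)},\qquad
  k:=\frac{6\,\cC(f)}{\delta\lambda^2}=\frac{864\,\cC(f)^3}{\eps^2\delta^3}.
\]
We show that $|\mathscr{A}(\bx)|\le k$ except with probability $2\delta/3$. If
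$\lambda^2<1/d$, this is trivial because $k>d$. So assume $\lambda^2\ge1/d$, which gives
$2\eta\le\lambda^2/2$.

With the sample fixed, the feature chosen in Step 3 depends only on the restriction $x_S$.
Grow a tree $T$ from the empty restriction as follows. A node $\alpha$ is a leaf if all
influences of $f_\alpha$ are at most $\lambda^2$. Otherwise it queries the feature that
Step 3 would choose at $\alpha$, whose influence is at least
$\lambda^2-2\eta\ge\lambda^2/2$. Thus Lemma~\ref{lem:tree} applies to $T$. As $\bx$ is
independent of the sample, Markov's inequality gives
\[
  \Pr\big[|P(\bx)|>k\big]\le\frac{2\,\cC(f)}{k\lambda^2}=\frac{\delta}{3},
  \qquad
  \Pr\big[\err_f(\bx,P(\bx))>\eps/2\big]\le\frac{4\lambda\,\cC(f)}{\eps}=\frac{\delta}{3}.
\]
Suppose that neither event holds for $x$. The algorithm follows the path of $x$ in $T$. If
it has not halted before the leaf, it halts there, since the estimated error at the leaf is
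at most $\eps/2+\eta\le3\eps/4$. So $\mathscr{A}(x)\subseteq P(x)$ has size at most $k$.
Including the chance of a bad sample, the total failure probability is at most $\delta$.
\end{proof}

\paragraph{Comparison with the algorithm of~\cite{BLT21}.}
Both algorithms walk down one decision tree, shared by all instances, without constructing
it. Ours splits on influence where theirs splits on noise stability, and it stops by testing
precision where theirs stops at a preset depth.

Our running time has a larger exponent in $d$, which is the price of not knowing $\cC(f)$.
Given a bound $K\ge\max\{1,\cC(f)\}$, such as one would use to preset the depth, we may define
$\lambda$ and $k$ from $K$, take $\eta=\lambda^2/4$, and abort once $|S|>k$. The sample then
has to be good only for the at most $(2d+1)^k$ restrictions with $|\alpha|\le k$. (At deeper
nodes, let $T$ query a feature of largest true influence.) The same proof then gives a query
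complexity of $\widetilde O(d)\cdot\mathrm{poly}(K,1/\eps,1/\delta)$.

\section{Conclusion}

The theorem of Blanc, Lange, and Tan follows from three elementary properties of
certificates, one extremal choice, and the usual analysis of a greedy tree.

The proof also relaxes the assumption of uniform binary features, which \cite{BLT21} identify
as the main limitation of their work. Let $\mu_1\times\dots\times\mu_d$ be a product
distribution that we can sample from, where feature $i$ ranges over the support of $\mu_i$
and each support has size at most $q$. Take all probabilities with respect to this
distribution, drawing $\bb$ from $\mu_i$ whenever it is assigned to feature $i$. The three
lemmas and their proofs are unchanged. In the algorithm, each sample point carries one $\bb$
per feature, and $3^d$ becomes $(q+1)^d$.

\paragraph{Limitations of our work.}
The argument needs independent features. Lemma~\ref{lem:key} is also weaker than Turturean's
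inequality. In particular, Lemma~\ref{lem:weights}(b) fails for fractional certificates, so we
do not obtain a new proof of the Aaronson--Ambainis conjecture.

\paragraph{Future directions.}
\begin{itemize}
\item[$\circ$] {\sl Smaller certificates.} Can an efficient algorithm achieve a subcubic
dependence on $\cC(f)$?
\item[$\circ$] {\sl Fractional certificates.} Is there a choice of $\Phi$ for which the extremal
argument handles them too?
\end{itemize}

\end{document}
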